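# A Short Convergence Proof for the Abdullahi–Ahmad Conjugate Gradient Method, with a Correction of Its Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background/Objectives:** Abdullahi and Ahmad state that their Conjugate Gradient (CG) method IR1 satisfies $\liminf\|g_k\|=0$ whenever the objective is bounded below on the initial level set and has a Lipschitz gradient near that set. We look for a short proof. **Methods:** We show that, if the gradients stay away from zero, the terms of the Zoutendijk series are summable even without their squares. **Findings:** The published statement is false: for every value $\mu>1$ of the method's parameter, there is a smooth counterexample in $\mathbf R^3$ with strong Wolfe steps. We prove the conclusion under the published assumptions and the weak Wolfe conditions, given either of two additions. The first is that the iterates have a bounded subsequence. The second is that successive gradients eventually form no obtuse angle except at restarts, a property that the published proof uses without justification. **Application:** For bounded level sets, the argument replaces the block-counting analysis of Gilbert and Nocedal by one telescoping sum.

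**Keywords:** Conjugate Gradient, Counterexample, Global Convergence, Sufficient Descent, Wolfe Line Search

## 1. Introduction

Consider the problem of minimizing a continuously differentiable function $f:\mathbf R^n\to\mathbf R$. Write $g_k=\nabla f(x_k)$ and $y_k=g_{k+1}-g_k$, and let $\|\cdot\|$ be the Euclidean norm. A CG method is the iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge1).\tag{1}$$

Given $0<\delta<\sigma<1$, the step length $\alpha_k>0$ must satisfy the weak Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\tag{2}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k.\tag{3}$$

The strong Wolfe conditions, used in [1], replace (3) by $|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|$, which implies (3) for a descent direction. The term $f(x_k)$ in (2) is missing from [1], evidently by a misprint.

Let $\theta_k$ be the angle between $g_k$ and $g_{k-1}$. Table 1 lists the earlier coefficients relevant here.

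**Table 1.** Related CG coefficients

| Method | $\beta_k$ | Reference |
|---|---|---|
| Hestenes–Stiefel (HS) | $g_k^Ty_{k-1}/d_{k-1}^Ty_{k-1}$ | [2] |
| Dai–Yuan | $\Vert g_k\Vert^2/d_{k-1}^Ty_{k-1}$ | [3] |
| Yao–Wei–Huang | $(1-\cos\theta_k)\Vert g_k\Vert^2/d_{k-1}^Ty_{k-1}$ | [4] |
| Dai–Wen | $(1-\lvert\cos\theta_k\rvert)\Vert g_k\Vert^2/(\mu\lvert g_k^Td_{k-1}\rvert+d_{k-1}^Ty_{k-1})$ | [5] |

For a parameter $\mu>1$, the coefficient of Abdullahi and Ahmad [1] is

$$\beta_k^{IR1}=\begin{cases}t_k\|g_k\|^2/D_k&\text{if }t_k<\mu,\\ 0&\text{otherwise,}\end{cases}\tag{4}$$

where

$$t_k=1-\cos\theta_k,\qquad D_k=\mu|g_k^Td_{k-1}|+d_{k-1}^Ty_{k-1}.$$

Their main result, Theorem 4 of [1], asserts that $\liminf\|g_k\|=0$ under Assumption 3.1 below, which does not require a bounded level set. Its proof takes $\cos\theta_k>0$ whenever $\beta_k\neq0$. However, the test in (4) gives only $\cos\theta_k>1-\mu$.

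**The theorem is false as stated** (Theorem 4 below), so it cannot be proved at its printed strength. We prove it for all the original parameter values in each of two cases:

- **(a)** The iterates have a bounded subsequence, as they do when the level set is bounded. The algorithm is left exactly as in [1].
- **(b)** The angle property used in [1] holds for all large $k$. The assumptions on $f$ are left exactly as in [1].

For a bounded level set, the simplest earlier route to (a) that we know is the theory of Gilbert and Nocedal [6], whose Property (∗) still underlies recent analyses [7, 8]. That route has four stages:

1. Derive the Zoutendijk condition [9], namely $\sum(g_k^Td_k)^2/\|d_k\|^2<\infty$.
2. Show that the changes in the normalized directions are square summable.
3. Use Property (∗) and estimates of products of the $\beta_k$ to find arbitrarily long blocks of iterations in which most steps are long.
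4. Match the block length to the diameter of the level set.

Our contribution is Lemma 2, which shows in a few lines that $\sum|g_k^Td_k|/\|d_k\|<\infty$ if the gradients stay away from zero. The normalized directions then converge, so no blocks, products or counting are needed. The idea of following the normalized directions, and the estimate (10) for their change, come from [6].

The same lemma gives (b) through the triangle inequality and the ratio bound of Dai and Yuan [3]. For (b) alone, their classical argument, which [1] follows, is of comparable length; the substantial saving is in (a). The total decrease of $f$ has also been used to control the growth of CG directions, by a different estimate, in [10].

Section 2 states the algorithm and proves sufficient descent. Section 3 proves convergence in cases (a) and (b), Section 4 gives the counterexample, and Section 5 concludes. No external convergence result is used.

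## 2. Algorithm and Descent Property

We allow optional restarts. The method of [1] is the case with strong Wolfe steps in which this option is never taken.

### 2.1 Algorithm

1. Choose $x_0\in\mathbf R^n$, $\mu>1$ and $0<\delta<\sigma<1$. Put $d_0=-g_0$ and $k=0$.
2. Find $\alpha_k>0$ satisfying (2) and (3), and put $x_{k+1}=x_k+\alpha_kd_k$.
3. Take $\beta_{k+1}=\beta_{k+1}^{IR1}$, or optionally $\beta_{k+1}=0$.
4. Form $d_{k+1}$ by (1), increase $k$ by one and return to Step 2.

The method stops if a gradient vanishes, so we consider infinite runs with every $g_k\ne0$. Put

$$a_k=-g_k^Td_k,\qquad c=\frac1{\mu+1}.$$

**Lemma 1.** *For every $k\ge0$,*

$$a_k\ge c\|g_k\|^2,\qquad d_k^Ty_k\ge(1-\sigma)a_k>0,\qquad\beta_{k+1}\ge0.$$

*Proof.* At any index, the first inequality and (3) give the second. Then $D_{k+1}>0$, which gives the third. It remains to prove the first, by induction.

We have $a_0=\|g_0\|^2$. Let $k\geq1$, assume the lemma at $k-1$, and put $s=g_k^Td_{k-1}$. Then $D_k=\mu|s|+s+a_{k-1}\ge(\mu+1)s$, so (4) gives

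$$(\mu+1)\beta_ks\le\beta_kD_k\le\mu\|g_k\|^2.$$

Hence $a_k=\|g_k\|^2-\beta_ks\ge c\|g_k\|^2$. ∎

## 3. Global Convergence

The assumptions on the objective are those of [1].

**Assumption 3.1.**

i. On $\Omega=\{x:f(x)\le f(x_0)\}$, the function $f$ has a finite lower bound $f_*$.

ii. On a neighbourhood of $\Omega$, the gradient of $f$ is Lipschitz continuous with constant $L>0$.

Define

$$\ell_k=\|x_{k+1}-x_k\|,\qquad p_k=\frac{a_k}{\|d_k\|},\qquad q_k=\frac{\|g_k\|}{\|d_k\|}.$$

By Lemma 1 and (2), all iterates lie in $\Omega$. Since $\ell_kp_k=\alpha_ka_k$, summing (2) gives

$$\sum_{k\ge0}\ell_kp_k\le\frac{f(x_0)-f_*}{\delta}<\infty.\tag{5}$$

**Lemma 2.** *Let Assumption 3.1 hold, and suppose that $\|g_k\|\ge m>0$ for all $k$. Put $C=3L/((1-\sigma)cm)$. Then*

$$cm\,q_k\le\min\{p_k,m\},\tag{6}$$

$$p_k\le C\ell_k\min\{p_{k+1},m\},\tag{7}$$

$$\sum_{k\ge0}p_k<\infty.\tag{8}$$

*Proof.* Lemma 1 and the Cauchy–Schwarz inequality give $c\|g_k\|q_k\le p_k\le\|g_k\|$. Thus $cmq_k\le p_k$ and $cq_k\le1$, which is (6).

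Next,

$$t_{k+1}\|g_{k+1}\|=\|g_{k+1}\|-\|g_k\|-\frac{g_k^Ty_k}{\|g_k\|}\le2\|y_k\|.$$

As $D_{k+1}\ge d_k^Ty_k>0$, it follows that

$$\beta_{k+1}\,d_k^Ty_k\le2\|g_{k+1}\|\,\|y_k\|.\tag{9}$$

Multiply $\|d_{k+1}\|\le\|g_{k+1}\|+\beta_{k+1}\|d_k\|$ by $d_k^Ty_k$. Using Lemma 1, (9) and Cauchy–Schwarz, we get

$$(1-\sigma)a_k\|d_{k+1}\|\le(d_k^Ty_k)\|d_{k+1}\|\le3\|g_{k+1}\|\,\|y_k\|\,\|d_k\|.$$

Since $\|y_k\|\le L\ell_k$, this says $(1-\sigma)p_k\le3L\ell_kq_{k+1}$. Applying (6) at $k+1$ proves (7).

By (7), $p_k^2\le(C\ell_kp_k)\min\{p_{k+1},m\}$. The arithmetic–geometric mean inequality therefore gives

$$2p_k\le C\ell_kp_k+\min\{p_{k+1},m\}.$$

Sum over $0\le k\le N$, bounding the minimum by $p_{k+1}$ for $k<N$ and by $m$ for $k=N$. After cancellation,

$$\sum_{k=0}^Np_k\le C\sum_{k=0}^N\ell_kp_k+m.$$

Now (5) gives (8). ∎

**Theorem 3.** *Let Assumption 3.1 hold and let $\{x_k\}$ be generated by Algorithm 2.1. Suppose that at least one of the following holds:*

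*(a) $\{x_k\}$ has a bounded subsequence (for example, $\Omega$ is bounded);*

*(b) $g_k^Tg_{k-1}\ge0$ for all sufficiently large $k$ with $\beta_k\ne0$.*

*Then $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* Otherwise $\|g_k\|\ge m>0$ for all $k$, and Lemma 2 applies.

*Case (a).* Put $u_k=d_k/\|d_k\|$ and $\lambda_k=\beta_k\|d_{k-1}\|/\|d_k\|\ge0$. By (1), $\|u_k-\lambda_ku_{k-1}\|=q_k$. Both $u_k$ and $u_{k-1}$ are unit vectors, so $|1-\lambda_k|\le q_k$ and

$$\|u_k-u_{k-1}\|\le2q_k.\tag{10}$$

By (6) and (8), the right side is summable. Hence $u_k$ converges to a unit vector $u$, and for all large $k$,

$$u^T(x_{k+1}-x_k)=\ell_k\,u^Tu_k\ge\ell_k/2.$$

The positive numbers $p_k$ tend to zero, so $p_{k+1}<p_k$ infinitely often. At each such index, (7) gives $\ell_k>1/C$. Therefore $u^Tx_k\to\infty$, contradicting (a).

*Case (b).* For large $k$, either $\beta_k=0$ or $t_k\le1$. In both cases,

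$$a_k-\beta_ka_{k-1}=\|g_k\|^2-\beta_kd_{k-1}^Ty_{k-1}\ge0.$$

Dividing $\|d_k\|\le\|g_k\|+\beta_k\|d_{k-1}\|$ by $a_k$ and using Lemma 1, we obtain

$$\frac1{p_k}\le\frac1{cm}+\frac1{p_{k-1}}.$$

Thus $1/p_k=O(k)$, so $\sum p_k=\infty$, contradicting (8). ∎

**Remark 1.** Condition (b) can be enforced by restarting whenever $g_k^Tg_{k-1}<0$. With this change to the algorithm, the conclusion holds under Assumption 3.1 alone.

**Remark 2.** Case (a) uses formula (4) only through sufficient descent, $\beta_k\ge0$ and (9). The last two hold for $\max\{\beta_k^{HS},0\}$. The same proof therefore recovers the theorem of [6] for that coefficient, under Assumption 3.1, a bounded level set, Wolfe steps and sufficient descent.

## 4. A Counterexample

We now show that Theorem 3 fails if both (a) and (b) are dropped. Dai et al. [11] showed that boundedness of the level set cannot be omitted for Polak–Ribière-type methods. Diao [12] constructed an escaping orbit with unit gradients for HS and quasi-Newton methods. The example below is of the same kind, adapted to (4). Interpolation by cutoff functions is a standard device; see, for instance, [13].

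**Theorem 4.** *Let $\mu>1$ and $0<\delta<\sigma<1$. There is a function $f\in C^\infty(\mathbf R^3)$, with $f$, $\nabla f$ and $\nabla^2f$ bounded, and a run of Algorithm 2.1 on $f$ such that $\|g_k\|=1$ for all $k$. The run uses strong Wolfe steps and has $\beta_k=\beta_k^{IR1}$ for all $k\geq1$.*

*Proof.* We choose the vectors $g_k$ and $d_k$ first, then the points $x_k$, and finally $f$.

*Gradients and directions.* Fix $\tau$ with $1<\tau<\min\{\mu,3/2\}$. Take orthonormal vectors $g_0,g_1$, and put $d_0=-g_0$ and $d_1=-g_1+d_0$.

Suppose that $k\ge1$, $\|g_k\|=1$, $g_k^Td_k=-1$ and $\|d_k\|^2\ge2$, as is true for $k=1$. The projection of $g_k$ onto the plane $d_k^\perp$ has length

$$\sqrt{1-\|d_k\|^{-2}}\ge1/\sqrt2>\tau-1.$$

That plane therefore contains a unit vector $g_{k+1}$ with $g_{k+1}^Tg_k=1-\tau$. Put $d_{k+1}=-g_{k+1}+\tau d_k$. Then $g_{k+1}^Td_{k+1}=-1$ and $\|d_{k+1}\|^2=1+\tau^2\|d_k\|^2$, so the construction continues.

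For all $k\ge0$ we now have

$$\|g_k\|=1,\qquad g_k^Td_k=-1,\qquad g_{k+1}^Td_k=0,\qquad\|d_k\|\ge\tau^{k-1}.\tag{11}$$

Hence $D_k=1$ for all $k\geq1$. Also $t_1=1$ and $t_k=\tau$ for $k\ge2$, and both values are below $\mu$. Formula (4) thus gives exactly the coefficients used above.

*Points.* Put $x_0=0$. Given $x_0,\dots,x_k$, consider the ray from $x_k$ in the direction $d_k$. Each of the $k+1$ open unit balls centred at these points meets the ray in a set of length at most $2$. So there is $\ell_k\in(0,2k+3]$ such that

$$x_{k+1}=x_k+\ell_kd_k/\|d_k\|$$

lies in none of these balls. The points $x_k$ are then at mutual distance at least $1$. By (11), the step lengths $\alpha_k=\ell_k/\|d_k\|\le(2k+3)\tau^{1-k}$ are summable. Put $F_k=\sum_{j\ge k}\alpha_j$.

*Objective.* Let $\varphi$ be a smooth function that equals $1$ near the origin and vanishes outside the ball of radius $1/3$. Define

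$$f(x)=\sum_{k\ge0}\varphi(x-x_k)\,\big(F_k+g_k^T(x-x_k)\big).$$

The supports of the terms are at mutual distance at least $1/3$, and $F_k$ and $g_k$ are bounded. Hence $f$ is smooth, and $f$, $\nabla f$ and $\nabla^2f$ are bounded. In particular, Assumption 3.1 holds.

Finally, $f(x_k)=F_k$ and $\nabla f(x_k)=g_k$, so

$$f(x_{k+1})-f(x_k)=-\alpha_k\le\delta\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k=0.$$

The strong Wolfe conditions hold at every step. ∎

**Remark 3.** For $k\ge2$ the example has $\beta_k=\tau>1=a_k/a_{k-1}$, so it also refutes Lemma 2 of [1]. Replacing $f$ by $f-2F_0$ makes the steps satisfy the misprinted form of (2) as well, because $F_{k+1}-2F_0\le-F_0\le-\alpha_k$. The example concerns steps that the Wolfe conditions permit, and says nothing about the steps chosen by a particular line search code.

## 5. Conclusion

A lower bound on the objective and a Lipschitz gradient do not ensure global convergence of IR1 with strong Wolfe steps, for any $\mu>1$. With these two assumptions, $\liminf\|g_k\|=0$ does hold, even for weak Wolfe steps, unless the iterates tend to infinity and infinitely many obtuse gradient angles pass without a restart. Both convergence cases follow from one estimate, the summability of $|g_k^Td_k|/\|d_k\|$ along a run whose gradients stay away from zero.
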